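# Clearing Restarting Automata and Learning from Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the cost of learning a clearing restarting automaton from membership and equivalence queries. Polynomially many queries suffice for all clearing and subword-clearing restarting automata. For clearing automata with contexts of a fixed length $k$, polynomial time suffices over every fixed alphabet, with no bound on the width of instructions. If the alphabet varies, the time remains polynomial for $k\le 1$, and it is $N^{O(\log N)}$ for every fixed $k\ge 2$. The last bound is optimal under the randomized Exponential Time Hypothesis, even if the target has width 4 and the learner may propose arbitrary subword-clearing automata. We obtain the same bounds for the membership problem.

**Keywords:** grammatical inference, active learning, clearing restarting automata, membership problem.

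## 1. Introduction

A clearing restarting automaton [11] accepts a word if it can erase the word by repeatedly deleting factors that stand in prescribed contexts. With contexts of length 1 these automata accept only context-free languages. With contexts of length 2 they accept non-context-free languages, even over two letters [18]. Černo [9] showed that they can be identified in the limit, as can the more general subword-clearing automata. He also showed that fitting a clearing automaton of bounded width to a sample is NP-hard. See [10] for a broader account, and [14] for the inference of related rewriting systems from samples.

In Example 4.6 of [9], an automaton for arithmetical expressions is developed interactively. The user inspects each hypothesis and supplies words on which it is wrong. The example stops after three hypotheses, with an automaton that is still incomplete. We ask whether such a dialogue can always be completed efficiently, and how its cost depends on the length of contexts. To our knowledge this has not been studied.

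We show that polynomially many queries always suffice. The running time behaves differently. For clearing automata, with $N$ measuring the target and the counterexamples, the answer is as follows. The lower bound assumes the randomized Exponential Time Hypothesis.

| Length of contexts | Fixed alphabet | Arbitrary alphabet |
|---|---|---|
| $k\le 1$ | polynomial | polynomial |
| fixed $k\ge 2$ | polynomial | $N^{\Theta(\log N)}$ |

On the way we determine the complexity of the membership problem for fixed $k\ge2$, which is left open in [9, Section 3]. Dahlhaus and Warmuth [13] proved that every fixed growing context-sensitive grammar can be parsed in polynomial time, with a degree that depends on the grammar. If the grammar is part of the input, the problem is NP-complete [7]. We use their idea of cutting a derivation along paths of logarithmic length. Our degree, however, is independent of the number of instructions and of the lengths of the deleted factors. A learner needs this, since its hypotheses keep growing.

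Polynomial query learners are known for finite automata [3] and for congruential subclasses of the context-free and multiple context-free languages [12, 19]. Our learner follows the pattern of Shapiro [17] and Angluin [4]: it adds all rules that might explain a positive counterexample, and traces each negative counterexample to a wrong rule. Lower bounds obtained by simulating a teacher appear in [2, 5]. Our construction uses the back-and-forth signals of [9, Example 4.3]. A similar use of logarithmic depth to prove quasi-polynomial lower bounds occurs in hyperbolic geometry [16].

Section 2 defines the automata and Section 3 the learning model. Section 4 proves the upper bounds and Section 5 the lower bounds. Section 6 lists the remaining questions.

## 2. Theoretical Background

Let $\Sigma$ be an alphabet, let $\lambda$ be the empty word, and let $\Gamma=\Sigma\cup\{¢,\$\}$, where $¢,\$\notin\Sigma$ are the *sentinels*.

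**Definition 2.1** ([9, 11]). An *instruction* is a triple $\phi=(x,z\to t,y)$, where $x\in\{\lambda,¢\}\Sigma^*$, $y\in\Sigma^*\{\lambda,\$\}$, $z\in\Sigma^+$, and $t\ne z$ is a factor of $z$. Its *left side* is $xzy$ and its *width* is $|xzty|$. We write $uzv\vdash^{\phi}utv$ if $x$ is a suffix of $¢u$ and $y$ is a prefix of $v\$$.

A *subword-clearing restarting automaton* (scl-RA) is a pair $M=(\Sigma,I)$, where $I$ is a finite set of instructions. Its language $L(M)$ consists of the words reducible to $\lambda$, and $\mathsf{size}(M)$ is the sum of the widths. It is a *$k$-clearing restarting automaton* ($k$-cl-RA) if $t=\lambda$ and $|x|,|y|\le k$ in all instructions, which are then written $(x,z,y)$.

We allow contexts shorter than $k$, as in [9, Remark 2.3]. For fixed $k$, extending them to full length increases the size only polynomially. Note that one step of an scl-RA deletes at most two factors of the current word.

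## 3. General Setting

We use Angluin's model [3]. The learner knows $\Sigma$ but not the target $M$. A *membership query* asks whether $w\in L(M)$. An *equivalence query* presents an scl-RA $H$ over $\Sigma$. The teacher either confirms that $L(H)=L(M)$ or returns a *counterexample* from the symmetric difference. A counterexample is *positive* if it lies in $L(M)$, and *negative* otherwise. The learner must output an scl-RA equivalent to $M$. A randomized learner must do so with probability at least $2/3$ against every teacher.

Costs are measured in $N=|\Sigma|+\mathsf{size}(M)+n$, where $n$ is the length of the longest counterexample received.

The *Exponential Time Hypothesis* (ETH) says that, for some $\varepsilon>0$, 3-SAT with $\nu$ variables cannot be decided in time $O(2^{\varepsilon\nu})$. The *randomized ETH* says the same for bounded-error algorithms. We use two known results.

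- **Sparsification** [15]. For every $\varepsilon>0$ there is $C$ such that a 3-CNF formula can be written, in time $2^{\varepsilon\nu}\nu^{O(1)}$, as a disjunction of at most $2^{\varepsilon\nu}$ 3-CNF formulas on the same variables, each with at most $C\nu$ clauses.
- **Isolation** [8]. Suppose that 3-SAT, restricted to formulas with at most one satisfying assignment, has a randomized $O(2^{\varepsilon\nu})$ algorithm for every $\varepsilon>0$. Then the randomized ETH fails.

## 4. Learning Schema

Let $\mathcal C$ be a set of instructions, decidable in polynomial time, that contains those of the target $M=(\Sigma,I)$. It expresses any known restrictions, and may be the set of all instructions. Write $L=L(M)$. Conditions of the form $u\in L$ are tested by membership queries.

**Algorithm 1:** Learning schema $\mathsf{Learn}(\mathcal C)$

```
Input : The alphabet Σ and a teacher for L.
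Output: An automaton for L with instructions from C.
1 Φ ← ∅;
2 while the query H = (Σ, Φ) returns a counterexample w do
3     if w ∈ L then
4         while some φ ∈ C reduces w to some u ∈ L \ L(H) do w ← u;
5         add to Φ every φ ∈ C that reduces w to a word of L;
6     else
7         find an accepting computation of H on w;
8         remove from Φ an instruction that leads, in this
          computation, from a word outside L to a word of L;
9 return (Σ, Φ);
```

**Theorem 4.1.** *Algorithm 1 returns an automaton equivalent to $M$ after at most $|I|$ positive counterexamples and $N^{O(1)}$ queries. It runs in time $N^{O(1)}$, apart from tests $u\in L(H)$ with $|u|\le n$ and $\mathsf{size}(H)\le N^{O(1)}$.*

*Proof.* An instruction of $I$ cannot lead from outside $L$ into $L$, so Step 8 never removes one.

After Step 4 we have $w\in L\setminus L(H)$, and so $w\neq\lambda$. Some $\phi\in I$ therefore reduces $w$ to a word $u\in L$. Since Step 4 has ended, $u\in L(H)$, and hence $\phi\notin\Phi$. Thus Step 5 adds a new instruction of $I$, which can happen at most $|I|$ times.

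An instruction applicable to $w$ is determined by six cut points in $¢w\$$. So Step 5 adds at most $(n+3)^6$ instructions, each of width $O(n)$. Each negative counterexample removes one, so there are at most $|I|(n+3)^6$ of them. Step 4 repeats at most $n$ times. Step 7 is carried out by repeatedly choosing a successor that lies in $L(H)$. ∎

It remains to implement the tests $u\in L(H)$. The parameter $q$ below does not count the deleted letters.

**Theorem 4.2.** *Let $H$ be an scl-RA in which every instruction $(x,z\to t,y)$ satisfies $|xty|\le q$, where $q\ge2$. Whether $H$ accepts a word $w$ of length $n$ can be decided in time*
$$(\mathsf{size}(H)+1)^{O(1)}\cdot(n+2)^{O(q^2\log|\Gamma|)}.$$

*Proof.* Regard the instructions as rewriting rules $xzy\to xty$ over $\Gamma$. Then $w\in L(H)$ if and only if $¢w\$\to^*¢\$$. If a right side has fewer than two symbols, extend the contexts by at most two symbols in all possible ways. Now every rule $\beta\to\alpha$ satisfies $2\le|\alpha|\le q$ and $|\alpha|<|\beta|$.

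We build a context-free grammar that is correct for words of length $n$. A *token* is a triple $\langle\alpha,\pi,j\rangle$, where $\alpha,\pi\in\Gamma^+$ have length at most $q$ and $1\le j<|\alpha|$. A *label* is a sequence of at most $q\ln(n+1)$ tokens. The nonterminals are the triples $[\gamma,a,\delta]$, where $\gamma,\delta$ are labels and $a\in\Gamma$.

A *row* for $a_1\cdots a_s$ from $\gamma_0$ to $\gamma_s$ is a word
$$[\gamma_0,a_1,\gamma_1][\gamma_1,a_2,\gamma_2]\cdots[\gamma_{s-1},a_s,\gamma_s].$$
Its *inner labels* are $\gamma_1,\dots,\gamma_{s-1}$. It is *closed* if $\gamma_0=\gamma_s=\lambda$. With $\alpha_j$ denoting the $j$-th symbol of $\alpha$, the productions are:

- (0) $[\lambda,a,\lambda]\to a$.
- (1) $[\delta,\ \alpha_1,\ \gamma\langle\alpha,\pi,1\rangle]\to$ any row for $\pi$ from $\delta$ to $\gamma$.
- (2) $[\gamma\langle\alpha,\pi,j-1\rangle,\ \alpha_j,\ \gamma\langle\alpha,\pi,j\rangle]\to\lambda$, for $1<j<|\alpha|$.
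- (3) $[\gamma\langle\alpha,\pi,|\alpha|-1\rangle,\ \alpha_{|\alpha|},\ \delta]\to$ any row for $\sigma$ from $\gamma$ to $\delta$, whenever $\sigma\ne\lambda$ and $\pi\sigma\to\alpha$ is a rule.

We claim that $¢w\$\to^*u$ if and only if some closed row for $u$ derives $¢w\$$.

($\Leftarrow$) We use induction on the size of the derivation forest. If all roots use productions of type (0), then $u=¢w\$$. Otherwise the leftmost root of another type has an empty left label, so it is of type (1).

Take the rightmost root of type (1). A root of type (1) or (2) has a nonempty right label, so it is followed by a root that is not of type (0). Our root is therefore followed by zero or more roots of type (2), and then by one of type (3). Since adjacent labels agree, these roots share the same $\gamma,\alpha,\pi$, and they spell $\alpha$. Replacing them by their children gives a closed row in which $\alpha$ is replaced by $\pi\sigma$. As $\pi\sigma\to\alpha$ is a rule, the induction hypothesis completes the argument.

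($\Rightarrow$) Put $g=q/(q-1)$. The *weight* of a row is $\sum g^{|\gamma|}$, taken over its inner labels. We follow the rewriting sequence and maintain a closed row of weight at most $n+1$ that derives $¢w\$$. Its labels then have length at most $\log_g(n+1)\le q\ln(n+1)$, as required. Initially all labels are empty.

Suppose that $\beta\to\alpha$ is applied, and put $e=|\alpha|$. The part of the row that spells $\beta$ has at least $e$ inner labels. Let $\gamma$ be a shortest one among the first $e$. Its position splits $\beta$ as $\pi\sigma$, with $1\le|\pi|\le q$ and $\sigma\neq\lambda$. Replace this part by the row for $\alpha$ with the same end labels and with inner labels $\gamma\langle\alpha,\pi,j\rangle$, $1\le j<e$. By (1)–(3), the new row derives the old one. The weight does not increase, because $(e-1)g\le e$. This proves the claim.

There are $|\Gamma|^{O(q)}$ tokens, and hence $(n+2)^{O(q^2\log|\Gamma|)}$ labels. To avoid listing long rows, add nonterminals $[\gamma,\sigma,\delta]$ for the factors $\sigma$ of left sides of rules and for the words of length at most $q$. Give them the productions $[\gamma,a\sigma,\delta]\to[\gamma,a,\gamma'][\gamma',\sigma,\delta]$, for $\sigma\ne\lambda$. Add a start symbol that produces all closed rows for $¢\$$. The size of this grammar is within the stated bound, and context-free parsing takes time polynomial in the grammar and the word. ∎

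**Corollary 4.1.** *The following classes can be learned with hypotheses from the same class:*

1. *$k$-cl-RA with $k\le1$, in time $N^{O(1)}$;*
2. *$k$-cl-RA with $k\ge2$, in time $N^{O(k^2\log|\Gamma|)}$;*
3. *scl-RA of width at most $l$, in time $N^{O(l^2\log|\Gamma|)}$.*

*Proof.* Apply Theorem 4.1. For item 1, a 1-cl-RA can be converted to an equivalent context-free grammar in polynomial time [11]. For the other items, use Theorem 4.2 with $q=2k$ and $q=\max(l,2)$. ∎

## 5. Negative Results

For fixed $k$ or $l$, the bounds of Corollary 4.1 are at most $N^{O(\log N)}$. We now prove the matching lower bound.

**Theorem 5.1.** *Assume the randomized ETH. There is $\delta>0$ such that no randomized algorithm learns all 2-cl-RA of width at most 4 in time $O(N^{\delta\log N})$. This holds even if its hypotheses are scl-RA with arbitrary contexts and width.*

We reduce from the following problem. An *instance* is a graph $G$ whose vertices are partitioned into nonempty classes $V_1,\dots,V_r$ of size at most $8^r$, where $r\ge3$ is odd. Two vertices are *compatible* if they are equal, or if they are adjacent and lie in different classes. A *clique* is a tuple in $V_1\times\dots\times V_r$ of pairwise compatible vertices.

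**Lemma 5.1.** *Assume the randomized ETH. For some $\eta>0$, no randomized algorithm decides in time $O(2^{\eta r^2})$ whether an instance with at most one clique has a clique.*

*Proof.* Suppose that such algorithms exist for all $\eta$. Fix $\varepsilon>0$ and sparsify a formula with at most one satisfying assignment. Let $r\geq 3$ be the least odd integer with $r^2\ge C\nu$.

Split the clauses of each resulting formula into $r$ groups of at most $r$ clauses. Let $V_i$ consist of the assignments to the variables of group $i$ that satisfy this group. If some $V_i$ is empty, the formula is unsatisfiable. Otherwise join consistent assignments by edges. Cliques correspond to satisfying assignments of the occurring variables, so there is at most one. With $\eta=\varepsilon/C$ the total time is $2^{O(\varepsilon\nu)}$. By isolation, the randomized ETH fails. ∎

We describe the target backwards, as a device that inserts letters. Starting from a list of $r$ vertices, it checks in $r$ sweeps that the list is a clique. It then hides the list by inserting all letters that could have stood in its place. The target, however, never produces the one list that is a clique.

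A hypothesis that makes no easily found error must either reveal this list or accept the final word. The teacher can write down that word without knowing the clique. *Decoys* will force the hypothesis to contain the checking and hiding steps, and *tags* will prevent it from recognizing decoys through long contexts.

**Slots.** We first build a linearly ordered set of *slots*. Start with *posts* $P_0,\dots,P_{r+1}$, of which $P_0$ and $P_{r+1}$ are the *end posts* and the others are *inner*. Between each two consecutive posts put a *block* of $m=r^3$ *tag slots*.

For $j=1,\dots,r$ in turn, add the slots of *sweep $j$*. These are one slot between each two consecutive slots from $P_0$ to $P_{r+1}$, and two *margin slots*, one immediately left of $P_0$ and one immediately right of $P_{r+1}$.

List the slots other than posts as $s_1,\dots,s_T$. The tag slots come first, from left to right. The sweeps follow in order, odd ones from right to left and even ones from left to right. Among the posts and $s_1,\dots,s_t$, at most one slot lies between $s_{t-1}$ and $s_t$. The slot $s_T$ is immediately left of $P_0$.

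**Letters.** Let $V_0$ and $V_{r+1}$ each consist of one new element, compatible with all vertices, and put $V=V_0\cup\dots\cup V_{r+1}$. Slots have the following *values*.

- A tag slot has the values 0 and 1.
- A slot of sweep $j$ has the values in $V_j$. A margin slot also has the value *blank*.
- The post $P_i$ has the *genuine* values in $V_i$, and a *dummy* value $\bar d$ for each $d\in V$.

For each slot and each of its values, $\Sigma$ contains a *plain* letter $a$ and its *pad* $a'$, both belonging to that slot. Thus $|\Sigma|=2^{O(r)}$. Order $\Sigma$ by slots, with each $a'$ immediately after $a$. All words constructed below are strictly increasing, so we identify them with sets of letters.

The inner posts and the non-margin sweep slots are *fillable*. Let $o$ consist of one plain letter from every slot. The word $\hat o$ is obtained by adding all letters of the fillable slots, together with the pads of the letters of $o$ in $P_0$ and in the tag slots. From $P_0$ to $P_{r+1}$, plain letters and pads alternate in $\hat o$. Two letters adjacent in one such word are adjacent in every such word that contains both.

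**Runs.** A *real frame* consists of a plain letter with a genuine value in every post. For $d\in V_i$, the *decoy frame of $d$* has $d$ in $P_i$ and $\bar d$ in all other posts. Any two letters of a frame determine whether it is real and, if not, which decoy it is.

A *run* starts with a frame and inserts one plain letter into each of $s_1,s_2,\dots$ in turn, subject to three rules.

- (R1) A margin letter is blank if and only if the end post on its side is genuine.
- (R2) Consecutively inserted non-blank letters of one sweep have the same value.
- (R3) A sweep letter inserted next to a genuine inner post has a value compatible with that post's value.

By (R2), sweep $j$ has a single non-blank value $v_j$. A run is *successful* if it occupies all slots. The letters of the word $o$ then reached are its *original* letters. A successful run continues by inserting the missing letters of $\hat o$ one at a time, from left to right. These are its *filling* letters. The first of them is the pad in $P_0$.

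A *gapped word* is obtained as follows. Choose $0\le i$ and $i+2\le j\le r+1$. Take a word of a run after at most $im$ insertions, and delete its letters in $P_{i+1},\dots,P_{j-1}$.

Let $L_G$ consist of $\lambda$, all gapped words, and all words of runs whose frame is not a clique. We need two observations.

**(A)** A run on a real frame can succeed only if the frame is a clique. Indeed, by (R3), $v_j$ equals the value of $P_j$ and is compatible with the values of all inner posts. Conversely, for any tags, a clique $p$ has a successful run with $v_j=p_j$. The decoy of $d$ has a successful run for any tags and any values $v_j$ compatible with $d$.

**(B)** Let $w$ be a word of a decoy run, and let $\lambda\ne u\subseteq w$ with $u\in L_G$. End posts, tag slots and margin slots are not fillable. Hence $u$ belongs to the same decoy and takes its tags from $w$. At least one end post is dummy, so by (R1) every sweep finished in $u$ has the same value as in $w$. In particular, if $u$ contains a pad, then $u$ and $w$ belong to the same run.

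**Lemma 5.2.** *Given $G$, membership of $w$ in $L_G$ is decidable in time polynomial in $|\Sigma|+|w|$. If $G$ has exactly one clique $p$, then $L_G$ is accepted by a 2-cl-RA of width at most 4.*

*Proof.* A word without pads can be checked directly against the definitions. By (A), a word of $L_G$ with a pad belongs to a decoy run. This run can be read off the end posts, tags and margins, and then replayed.

The automaton has four kinds of instructions.

1. $(¢,ab,\$)$, where $a,b$ are the first and last letters of a frame.
2. $(a,c,b)$, where $a,c,b$ are the letters of a frame in $P_i,P_\ell,P_j$, with $j\ge i+2$ and $\ell\in\{i+1,j-1\}$. We omit the instruction if the frame is real, $j=i+2$, and $c$ has the value $p_\ell$.
3. $(x,c,y)$, where $c$ is a plain letter of $s_t$ and no rule (R1)–(R3) is violated. The contexts consist of plain letters of the nearest slots among the posts and $s_1,\dots,s_{t-1}$, with a sentinel if there is no such slot. They are the shortest nonempty contexts that include $s_{t-1}$ when $t>1$. Thus $|xy|\le3$.
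4. $(ab,c,e)$, where $abc$ is a factor of some word $\hat o$, the letter $c$ is a pad or lies in a fillable slot, and $e>c$.

Read these instructions as insertions. Kinds 1 and 2 generate all gapped words without tags, and all decoy frames. They generate every real frame other than $p$, by closing the gap at a post where it differs from $p$. Kinds 3 and 4 generate the remaining words of $L_G$.

Conversely, we check that an insertion into $u\in L_G$ gives a word of $L_G$. Kind 1 applies only to $\lambda$. Kind 2 applies only at the gap of a gapped word, and cannot complete the frame $p$.

Kind 3 applies only if $s_t$ is empty and, for $t>1$, $s_{t-1}$ is occupied. It therefore performs the next insertion, and its contexts contain every letter relevant to (R1)–(R3). In a gapped word it cannot insert tag number $im+1$, because this requires a letter in $P_{i+1}$.

For kind 4, either $ab$ contains a pad, or $a$ lies in $s_T$ and $c$ is the pad in $P_0$. So $u$ belongs to a successful run and contains all its original letters. The letters $a,b,c$ are consecutive in the final word of this run, and all letters of that word before $c$ are already in $u$. Since $e>c$ follows $b$ in $u$, the letter $c$ is the next filling letter. ∎

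We now answer equivalence queries for $L_G$. Below, "polynomial" refers to $|\Sigma|+\mathsf{size}(H)$. A word $w\in L_G$ *passes* if $H$ has an accepting computation on $w$ that stays within $L_G$.

**Lemma 5.3.** *Given $G$, an scl-RA $H$ and $w\in L_G$, we can in polynomial time either verify that $w$ passes or find a counterexample of length at most $|\Sigma|$.*

*Proof.* The set $U=\{u\in L_G\mid u\subseteq w\}$ can be listed in polynomial time. If $w$ has no pad, each $u$ is determined by its set of slots, for which there are polynomially many possibilities. Otherwise, by (B), $u$ either belongs to the run of $w$ or is determined by its slots and the value of at most one unfinished sweep.

Compute, by increasing length, the set $A$ of words in $U$ that pass. Suppose that $w\notin A$. Apply each instruction of $H$ backwards to each word of $A$. If this produces a subsequence of $w$ outside $L_G$, it is a negative counterexample. If not, every accepting computation on $w$, read backwards from $\lambda$, would stay in $A$. So there is none, and $w$ is a positive counterexample. ∎

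**Lemma 5.4.** *Let $G$ have exactly one clique $p$, let $r$ be sufficiently large, and let $H$ be an scl-RA of size at most $2^{r^2}$. Given $G$ and $H$, we can in polynomial time find either $p$ or a counterexample of length at most $|\Sigma|$.*

*Proof.* The procedure has four steps.

*Step 1.* Call a word *early* if it is a gapped word or a word of a run, comes from a real frame, and has no sweep letters. The frame $p$ is allowed here. The *shape* of an early word is its set of slots. There are polynomially many shapes, and every choice of genuine values and tags on a shape gives an early word.

An instruction deletes the same slots from all words of a given shape to which it applies. Call it *useful* for that shape if the result is early or empty. For each shape, search for an early word $w$ of that shape such that $¢w\$$ contains no left side of a useful instruction. This is a reachability problem in the product of the shape with a pattern-matching automaton [1], so it takes polynomial time.

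Suppose that such a $w$ is found. If its posts are all occupied and form a clique, return the clique. Otherwise $w\in L_G$. It does not pass, because all its subsequences in $L_G$ are early or empty, so Lemma 5.3 gives a counterexample. If no such $w$ exists, then $H$ accepts all early words, by induction on length.

*Step 2.* Let $F$ consist of $\lambda$ and all factors of left sides of instructions of $H$. A *window* is a word $a\alpha c\beta b$ with $\alpha,\beta\in F$, $c\in\Sigma$ and $a,b\in\Gamma\cup\{\lambda\}$.

For each window and each block, the plain tag letters of that block in the window spell a binary string. There are $2^{O(r^2)}<2^m$ such strings. Choose $\tau\in\{0,1\}^m$ different from all of them. From now on, all runs carry $\tau$ in every block.

*Step 3.* For each $d\in V$ and each $g\in F\cdot F\cdot\Gamma^{\le3}$, let $v_j$ be the value of the first plain non-blank letter of sweep $j$ in $g$. If there is none, let $v_j$ be the first vertex of $V_j$ compatible with $d$. If these values exist and give a successful run on the decoy of $d$, apply Lemma 5.3 to every word of this *test run*. Return any counterexample found.

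*Step 4.* Return $W=\hat o$, where $o$ has genuine end posts, blank margins and the tags $\tau$. The word $W$ does not depend on the other letters of $o$.

By (A), $W\notin L_G$. We must show that $H$ accepts $W$ whenever Step 4 is reached. Now $W$ is the last word of the successful run on the frame $p$, which we call the *hidden run*. Its early words are accepted. It therefore suffices to show that $H$ reduces each of its other words $h$ to an earlier one.

*Choice of a test run.* Let $c$ be the letter of $h$ inserted last. In $¢h\$$, let $\alpha$ be the longest word of $F$ ending just before $c$, and let $\beta$ be the longest one starting just after $c$. Extend by one symbol on each side, where possible, to obtain a window $f=a\alpha c\beta b$.

By the choice of $\tau$, the word $f$ does not contain all the tags of any block. So, for some $i$, all slots that meet $f$ lie strictly between $P_{i-1}$ and $P_{i+1}$. Here $0\le i\le r+1$, and a nonexistent post imposes no bound. Let $d$ be the value of $P_i$ in the hidden frame.

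If $c$ is original, put $g=\alpha\beta acb$ and *mark* all slots that meet $f$. Otherwise let $o_2<o_1$ be the last two original letters before $c$. Put $g=\beta b\,o_1o_2$, and mark the slots that meet $f$ and are not left of the slot of $o_2$.

In both cases $g$ consists of original letters of the hidden run and possibly sentinels. It includes the original letter of each marked slot. Hence $(d,g)$ defines a successful test run $R$, and *the two runs have the same original letter in every marked slot*. For margin slots, note that they can meet $f$ only if the end post on their side is $P_i$, in which case they are blank in both runs.

The final words of the two runs also agree between $P_{i-1}$ and $P_{i+1}$. It follows that $R$ has a word $w$ whose last inserted letter is $c$, and that $f$ is a factor of $¢w\$$. Since $w$ passes, $w\vdash^\phi u$ for some instruction $\phi$ of $H$ and some $u\in L_G$. Put $Z=w\setminus u$.

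*The instruction $\phi$ also deletes $Z$ from $h$.* First, $Z$ contains $c$ or its left neighbour. If $c$ is original, this holds because a word of $L_G$ containing $c$ occupies every slot occupied by $w$. If $c$ is a filling letter, one of these two letters is a pad. A word $u$ containing both would then belong to $R$ by (B), and so would equal $w$.

The occurrence of the left side of $\phi$ thus covers $c$ or its left neighbour. Its parts before and after $c$ belong to $F$. By the maximality of $\alpha$ and $\beta$, it lies within $f$. So $\phi$ applies to $h$ and deletes $Z$.

*The word $u$ belongs to $R$.* Since $Z\subseteq f$, the word $u$ retains a tag of the last block. It is therefore neither empty nor gapped. If $w$ has no pad, the assertion is now immediate. If $u$ has a pad, it follows from (B).

In the remaining case, take two consecutive posts other than $P_i$. Between them $u$ agrees with $w$. This part has no pad and does not contain $c$, so it consists of original letters of $R$. These include a letter of every sweep. Thus $u$ has finished sweep $r-1$ and begun sweep $r$, and all its sweeps have the values of $R$. By (B), its frame and tags are also those of $R$.

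*The word $h\setminus Z$ belongs to the hidden run.* We know that $Z$ consists of the last $|Z|$ letters inserted by $R$ on its way to $w$. If $c$ is original, the same holds for the hidden run, because the order of these insertions depends only on the slots.

Let $c$ be a filling letter, and let $c_0$ be the leftmost filling letter of $R$ in $Z$. We claim that at most one original letter of $R$ lies between $c_0$ and $c$.

- Suppose that $u$ retains all original letters. Two of them between $c_0$ and $c$ would be separated by a pad in $Z$. They would cut $Z$ into at least three factors, which is impossible.
- Otherwise $Z$ contains the letter in $s_T$ and all filling letters of $w$. The plain letter in $P_0$ is retained, so the whole factor from $c_0$ to $c$ lies in $Z$. The second original letter to the right of $P_0$ belongs to sweep $r-1$, which is finished in $u$. So this letter lies beyond $c$.

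By the claim, all slots from that of $c_0$ to that of $c$ are marked. The two runs therefore have the same filling letters from $c_0$ to $c$. If $Z$ also contains original letters of $R$, then $c_0$ is the first filling letter, and these original letters occupy a final segment of $s_1,\dots,s_T$. Each lies in a marked slot or in the left margin, so each is original in the hidden run too.

Hence $Z$ consists of the last letters inserted on the way to $h$. So $H$ reduces $h$ to an earlier word of the hidden run, and $W$ is a negative counterexample. ∎

*Proof of Theorem 5.1.* Suppose that such learners exist for arbitrarily small $\delta$. Let $G$ have at most one clique. Instances with bounded $r$ are solved directly. Otherwise run the learner on $\Sigma$, and answer its queries by Lemmas 5.2 and 5.4. Treat its final output as one more equivalence query. Accept $G$ only if a clique is found and verified.

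If $G$ has a clique, all answers are correct for the target of Lemma 5.2. This target has size $O(|\Sigma|^4)$, and all counterexamples have length at most $|\Sigma|$. Thus $N\le2^{Kr}$ for an absolute constant $K$. Stop the learner after $2^{2\delta K^2r^2}$ steps, where $2\delta K^2\le1$.

For large $r$, the learner presents a correct hypothesis within this time with probability at least $2/3$, unless the clique has already been found. A correct hypothesis has no counterexample, so Lemma 5.4 returns the clique. If $G$ has no clique, we never accept.

The total time is $2^{O(\delta r^2)+O(r)}$, with absolute constants. For small $\delta$ this contradicts Lemma 5.1. ∎

**Corollary 5.1.** *Fix $k\ge2$. The problem of deciding whether a given $k$-cl-RA accepts a given word is solvable in time $S^{O(\log S)}$, where $S$ is the input size. Over a fixed alphabet it is solvable in polynomial time. Under ETH the general problem is not solvable in time $S^{o(\log S)}$, even for width at most 4.*

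*Proof.* The upper bounds follow from Theorem 4.2. For the lower bound, take any instance $G$ and use the instructions of Lemma 5.2 with none omitted. This automaton is computable in time $2^{O(r)}$. By the same proof it accepts exactly $\lambda$, the gapped words and the words of all runs. By (A), for any $\tau$, it accepts $W$ if and only if $G$ has a clique. An $S^{o(\log S)}$ algorithm would thus decide this in time $2^{o(r^2)}$. The reduction of Lemma 5.1, without isolation, would then refute ETH. ∎

## 6. Conclusion

The interactive inference sketched in [9] can always be completed with polynomially many queries. For clearing automata it can be completed in polynomial time once the alphabet and the length of contexts are fixed. Over varying alphabets, and under the randomized ETH, the second letter of context raises the cost to $N^{\Theta(\log N)}$. Any fixed number of further letters affects only the constant in the exponent.

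Our lower bound uses growing alphabets and subword-clearing hypotheses. We leave open the learning time over a fixed alphabet when the contexts are unbounded, and the optimal dependence of the exponent on $k$.
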